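# Parking by sampling error: finite-sample MPPI on nonholonomic systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-loop guarantees for model predictive path integral (MPPI) control treat the sampling error as a disturbance. This paper shows that the error can instead be the cause of recurrence. We consider exactly sampled, smooth, driftless systems with fewer inputs than states, such as the unicycle, with a smooth nondegenerate state cost, a quadratic input cost and a regular full-support prior. Exact MPC and low-temperature infinite-sample MPPI both stall away from the target on an open set of initial states. Suppose the input vector fields and their first Lie brackets span the state space. Then, for small temperature $\lambda$ and large sample size $M$, finite-sample MPPI reaches any prescribed neighborhood of the target with high probability and stays there for a time exponential in $M$. This holds for every horizon $N$, on any sublevel set satisfying uniqueness and nondegeneracy conditions that are automatic near the target. With $m$ inputs, the worst-case time to reach a small neighborhood is of exact order $M\lambda^{mN/2-1}$, so more samples make it longer. We also identify the limiting dynamics on the time scale $M$, and give an example where sampling leaves an offset that persists as $M\to\infty$.

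## 1. Introduction

MPPI replaces the optimization in model predictive control (MPC) by a weighted average of sampled input sequences (Williams et al., 2017). Lei, Nešić and Pu (2026) prove that its closed loop is practically recurrent under a cost controllability assumption. They compare finite-sample MPPI with infinite-sample MPPI, and the latter with exact MPC. In their result the recurrence time is chosen first and is valid for all large sample sizes. This order suggests a question:

> *If the recurrence time may depend on the sample size, can finite-sample MPPI be practically recurrent when both controllers it approximates are not? If so, how long does it take?*

Two lines of work bear on this question.

The first concerns closed-loop MPPI. Besides Lei et al. (2026), Yoon and Kim (2026a,b) and Yan (2026) give finite-sample guarantees, each by perturbing a stable nominal loop. Ito et al. (2026) show that the sampling covariance acts as a feedback gain under warm starts, which is an effect of the infinite-sample update. These results do not cover a target that the nominal loop fails to reach.

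The second concerns nonholonomic systems. These admit no continuous static stabilizer (Brockett, 1983), and MPC with quadratic costs can fail on them at every horizon (Müller and Worthmann, 2017). The established remedy in MPC is to redesign the cost (Coron et al., 2020; Krendelsberger et al., 2026). Deliberately injected noise can also help. Elamvazhuthi and Berman (2023), for example, design a diffusion and a matching drift that stabilize a prescribed density. In MPPI, however, the noise is a by-product of the optimizer, the feedback steps are not small, and no invariant density is available.

To our knowledge, it has not been shown that the Monte Carlo error of MPPI restores the convergence that exact MPC lacks. The contributions are as follows.

1. Near stable rest points, the closed loop is shown to follow an explicit differential equation on the time scale $M$, for any horizon, temperature and prior.
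2. At low temperature, practical recurrence is proved with cost controllability replaced by a first-bracket condition, under Assumptions 1–3 below.
3. A matching lower bound is proved on the recurrence time. Under a constant-rank hypothesis, the bracket condition is also necessary for a time linear in $M$.
4. An example is solved in which finite-sample MPPI leaves a target that exact MPC and infinite-sample MPPI both hold.

The first result is a discrete-time analogue of the reduction of Katzenberger (1991), which Li et al. (2022) applied to stochastic gradient descent. The proofs also use perturbed Lyapunov functions (Kushner, 1984) and the positivity of entropy production (Lebowitz and Spohn, 1999). The main new observation is that dynamic programming ties the covariance of the MPPI error to the MPC gain. This relation makes the noise-induced drift decrease the cost.

*Notation.* Vector fields $X_1,\dots,X_m$ act on functions by differentiation. For scalar $\varphi$ and $\mathbb R^m$-valued $y$, write
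$$\nabla_X\varphi=(X_i\varphi)_i,\qquad D_Xy=(X_jy_i)_{ij},\qquad H_\varphi=D_X\nabla_X\varphi .$$
The symmetric and skew parts of a matrix are denoted by $\operatorname{sym}$ and $\operatorname{skew}$. Note that $(\operatorname{skew}H_\varphi)_{ij}=\frac12[X_j,X_i]\varphi$ depends only on $\nabla\varphi$. A matrix is Schur if its spectral radius is below one. The matrix $\Pi_0$ extracts the first input of a sequence, and $\asymp$ means equality up to constant factors.

## 2. Problem Setting and Algorithm

### 2.1 System Dynamics and Optimization Problem

Let $X_1,\dots,X_m$ be smooth vector fields on $\mathbb R^n$, with $m<n$, that are linearly independent at the origin. Let $f(x,u)$ be the time-one flow of $\sum_iu_iX_i$ from $x$, assumed to exist for all $(x,u)$. The system is
$$x_{t+1}=f(x_t,u_t),\qquad u_t\in\mathbb U,$$
where $\mathbb U$ is compact and convex and contains $0$ in its interior. For smooth $\varphi$,
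$$\varphi(f(x,u))=\varphi(x)+u^\top\nabla_X\varphi(x)+\tfrac12u^\top H_\varphi(x)u+O(\|u\|^3).\tag{1}$$

Fix $N\ge1$, $R\succ0$ and $\rho\ge0$ with $\nu:=N-1+\rho>0$. Along the predicted states $\hat x_0=x$, $\hat x_{k+1}=f(\hat x_k,u_k)$, define
$$J_N(x,\mathbf u)=\sum_{k=0}^{N-1}\Big(q(\hat x_k)+\tfrac12u_k^\top Ru_k\Big)+\rho\,q(\hat x_N),$$
where $q\ge0$ is smooth. Let $V_N(x)$ be the minimum over $\mathbb U^N$ and $\mathbf u^\star(x)$ a minimizer. Put $\Omega_c=\{V_N\le c\}$. The function $V_N$ is locally Lipschitz, and $q\le V_N\le(\nu+1)q$. Exact MPC is the feedback $\kappa_0=\Pi_0\mathbf u^\star$.

**Assumption 1 (State cost).** The function $q$ is radially unbounded, $q(0)=0$, $\nabla^2q(0)\succ0$, and $\nabla q(x)\ne0$ for $x\ne0$.

**Assumption 2 (Regularity at level $c$).** The minimizer is unique for every $x\in\Omega_c$. At every point of
$$Z:=\{x\in\Omega_c:\mathbf u^\star(x)=0\},$$
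we have $\nabla^2_{\mathbf u}J_N(x,0)\succ0$, and $H_q(x)$ is invertible.

**Assumption 3 (Prior).** The sampling prior $P$ has support $\mathbb U^N$ and has a smooth positive density near $0$.

**Assumption 4 (First brackets).** The vectors $X_i$ and $[X_i,X_j]$ span $\mathbb R^n$ at every point of $Z$.

**Remark 1 (Discussion of the assumptions).** Assumption 1 implies Assumption 2 for small $c$. Indeed, $J_N(0,\cdot)$ has the unique nondegenerate minimizer $0$, and $H_q(0)\succ0$.

For any given $c$, a large enough $R$ makes $J_N(x,\cdot)$ strongly convex for all $x$ with $q(x)\le c$. It then remains to check $H_q$ on $Z$, where $\nabla_Xq=0$. Consider the unicycle,
$$X_1=(\cos x_3,\sin x_3,0),\qquad X_2=(0,0,1),\qquad q=\tfrac12\textstyle\sum_iq_ix_i^2,\quad q_i>0 .$$
Here $\nabla_Xq=0$ forces $x_1=x_3=0$, and then $\det H_q=q_1q_3$. Assumption 4 holds everywhere. Any bounded set of initial states of the unicycle can therefore be covered by increasing $R$.

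Cost controllability (Assumption 3 of Lei et al., 2026) fails in this setting. By Lemma 1 in the appendix, for each $N$ there are nonzero states arbitrarily close to the origin with $V_N=(N+\rho)q$.

### 2.2 Finite-Sample MPPI Algorithm

The algorithm is that of Lei et al. (2026). At each step it draws fresh independent sequences $\mathbf u^{(1)},\dots,\mathbf u^{(M)}\sim P$ and applies
$$\kappa_{M,\lambda}(x)=\frac{\sum_iw(x,\mathbf u^{(i)})\,u_0^{(i)}}{\sum_iw(x,\mathbf u^{(i)})},\qquad w=\frac{e^{-J_N/\lambda}}{\mathbb E_P\,e^{-J_N/\lambda}} .$$
The infinite-sample feedback and the asymptotic covariance of the sampling error are
$$\kappa_\lambda=\mathbb E_P[w\,u_0],\qquad S_\lambda=\mathbb E_P\big[w^2(u_0-\kappa_\lambda)(u_0-\kappa_\lambda)^\top\big].$$
Both are smooth in $x$. From now on $x_t$ denotes the finite-sample closed loop, and $x_t^\infty$ the infinite-sample closed loop with the same initial state.

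## 3. Main Results

Section 3.1 describes the motion that sampling induces once the infinite-sample loop has stopped. Section 3.2 shows that at low temperature this motion leads to the target. Section 3.3 shows that the resulting time bound is sharp. The proofs are in the appendix.

### 3.1 Slow Dynamics of Finite-Sample MPPI

A *rest point* is a zero of $\kappa_\lambda$. Put
$$K_\lambda=D_X\kappa_\lambda,\qquad F_\lambda=I+K_\lambda,$$
and call a rest point *stable* if $F_\lambda$ is Schur there. At such a point $K_\lambda$ is invertible. The stable rest points therefore form an $(n-m)$-dimensional manifold $Z^s_\lambda$, whose tangent space is complementary to $\operatorname{span}\{X_i\}$. Let $\operatorname{pr}$ be the projection onto this tangent space along $\operatorname{span}\{X_i\}$.

Define $\Theta_\lambda$, $\Lambda_\lambda$ and a vector field $b_\lambda$ on $Z_\lambda^s$ by
$$\Theta_\lambda=F_\lambda\Theta_\lambda F_\lambda^\top+S_\lambda,\qquad \Lambda_\lambda=\Theta_\lambda F_\lambda^\top-F_\lambda\Theta_\lambda,\qquad b_\lambda=\tfrac12\sum_{i<j}(\Lambda_\lambda)_{ij}\operatorname{pr}[X_i,X_j].\tag{2}$$

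**Proposition 1 (Slow dynamics).** *Fix any $\lambda>0$ and any prior $P$ on $\mathbb U^N$. Suppose that $x_t^\infty\to z_0\in Z_\lambda^s$, and that the solution of $\dot z=b_\lambda(z)$, $z(0)=z_0$, exists in $Z_\lambda^s$ on $[0,\bar s]$. Then, in probability as $M\to\infty$,*
$$\max_{t\le\bar sM}\big\|x_t-x_t^\infty-\big(z(t/M)-z_0\big)\big\|\to0 .$$

**Remark 2 (Interpretation).** Sampling moves the state around a rest point at distance of order $M^{-1/2}$. The resulting loops enclose a mean signed area $(\Lambda_\lambda)_{ij}/(2M)$ per step in the $(i,j)$ input plane. As in parallel parking, this area is converted into motion along $[X_i,X_j]$.

### 3.2 Practical Recurrence

The relevant time scale is
$$T_*:=M\lambda^{mN/2-1}.$$

**Proposition 2 (Recurrence caused by sampling).** *Suppose Assumptions 1–4 hold at level $c$. For any $c_0\in(0,c)$ and $a>0$, there are $C_1,\bar\lambda>0$ with the following property. For each $\lambda\in(0,\bar\lambda)$ there are $\mu>0$ and $\underline M$ such that, for all $M\ge\underline M$ and $x_0\in\Omega_{c_0}$,*
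$$\mathbb P\big[x_t\in\Omega_a\ \text{for all } t\text{ with }\ C_1T_*\le t\le e^{\mu M}\big]\ \ge\ 1-e^{-\mu M}.$$

**Remark 3 (Why the drift has the right sign).** At low temperature, the error covariance is proportional to the inverse Hessian of the cost-to-go with respect to the first input. The same inverse Hessian multiplies the cost gradient in the MPC law. Consequently, the mean decrease of $q$ over the loops of Remark 2 is a positive multiple of a Kullback–Leibler divergence, namely that between the fluctuations and their time reversal. Assumption 4 makes this divergence positive on $Z\setminus\{0\}$. The proof does not require the points of $Z$ to be stable.

### 3.3 Sharpness of the Recurrence Time

**Proposition 3 (Lower bounds).** *Suppose Assumptions 1 and 3 hold. For every $c_0>0$ there are $a,C_2,\bar\lambda>0$ and an open ball $\mathcal B\subset\Omega_{c_0}$ such that the following hold for each $\lambda\in(0,\bar\lambda)$.*

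1. *From any $x_0\in\mathcal B$, neither exact MPC nor infinite-sample MPPI ever enters $\Omega_a$.*
2. *From any $x_0\in\mathcal B$, the probability that $x_t$ enters $\Omega_a$ within $C_2T_*$ steps tends to zero as $M\to\infty$.*
3. *Suppose that $\operatorname{span}\{X_i,[X_i,X_j]\}$ has constant dimension less than $n$ near the origin. Then there is $x_0\in\Omega_{c_0}$ from which, for every $\bar s>0$, the probability of entering $\Omega_a$ within $\bar sM$ steps tends to zero as $M\to\infty$.*

**Remark 4 (Interpretation and comparison).** Under Assumptions 1–4, the worst-case time to reach a small neighborhood is of exact order $T_*$ for small $\lambda$ and large $M$, with constants independent of both.

Lei et al. (2026) measure the difficulty of sampling by $\Gamma_\lambda=\log\mathbb E_P[w^2]$. Lemma 2 gives, on $Z$,
$$1/T_*\asymp\lambda\,e^{\Gamma_\lambda}/M .$$
The factor $e^{\Gamma_\lambda}/M$ in their mean-square error bound thus sets the speed of convergence here. Part 3 separates the unicycle, which parks in time linear in $M$, from the four-state kinematic car, which does not.

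## 4. Example

At a fixed temperature, the slow dynamics can settle at the wrong point. Consider the Brockett integrator with state $(y,z)\in\mathbb R^2\times\mathbb R$:
$$y^+=y+u,\qquad z^+=z+\tfrac12(y_1u_2-y_2u_1).$$
Here $[X_1,X_2]=\partial_z$. Take $N=\rho=\lambda=1$ and
$$q=\tfrac12(y^\top Qy+z^2),\qquad Q=\begin{pmatrix}1/2&1/4\\1/4&1/2\end{pmatrix},\qquad R=I-Q.$$
Let $P$ be uniform on $\mathbb U=[-L,L]\times[-1/L,1/L]$, and start at $x_0=0$.

**Proposition 4 (An offset that more samples do not remove).** *Exact MPC and infinite-sample MPPI remain at the origin. Finite-sample MPPI satisfies*
$$\lim_{s\to\infty}\ \lim_{M\to\infty}x_{\lfloor sM\rfloor}=(0,0,z_*),$$
*where the inner limit is in probability, and $z_*\to1/6$ as $L\to\infty$.*

The two inputs have different ratios of noise to gain, so the fluctuations rotate even at the target. This is the mechanism of the Brownian gyrator (Filliger and Reimann, 2007). The bracket turns the rotation into a displacement.

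## 5. Conclusions

For the driftless systems considered here, the limits of large sample size and long time do not commute. Under the first-bracket condition, sampling error makes low-temperature MPPI practically recurrent where exact MPC stalls, in a time of order $M\lambda^{mN/2-1}$. The analysis does not quantify $\underline M$, and it does not cover warm starts or tied minimizers. When longer brackets are needed, it excludes a linear time but does not decide recurrence.

## Appendix

Throughout, $C$ and $\alpha$ denote large and small positive constants that may change from line to line. They never depend on $M$.

### Supporting Theoretical Results

Near $Z$, write $\mathcal J(x)=\nabla^2_{\mathbf u}J_N(x,\mathbf u^\star(x))$ and $\Sigma=\Pi_0\mathcal J^{-1}\Pi_0^\top$.

**Lemma 1 (Exact MPC).** *Suppose Assumptions 1 and 2 hold.*

1. *Every minimizer satisfies $V_N(f(x,u_0^\star))-V_N(x)\le-\alpha\|\mathbf u^\star\|^2$. In particular, $Z$ is the zero set of $\kappa_0$ in $\Omega_c$.*
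2. *The map $\mathbf u^\star$ is continuous on $\Omega_c$. On a neighborhood of $Z$ it is unique and smooth, and*
$$\|\kappa_0\|\asymp\|\mathbf u^\star\|\asymp\|\nabla_Xq\|,\qquad \nabla V_N=(\nu+1)\nabla q+O(\|\mathbf u^\star\|).$$
3. *On $Z$, the matrix $K_0$ is invertible and $\operatorname{skew}(\Sigma^{-1}K_0)=-\nu\operatorname{skew}H_q$.*
4. *The matrix $F_0(0)$ is Schur.*

*Proof.* **(1)** Let $j\in\{0,\dots,N\}$ minimize $q(\hat x_j)$ along an optimal trajectory. Setting the inputs from time $j$ onward to zero would lower the cost unless they are already zero. Hence $q(\hat x_N)=\min_kq(\hat x_k)$. Comparison with $\mathbf u=0$ then gives
$$q(x)+\nu q(\hat x_N)+\alpha\|\mathbf u^\star\|^2\le V_N(x)\le(\nu+1)q(x).$$
Shifting the optimal sequence and appending zero gives
$$V_N(f(x,u_0^\star))-V_N(x)\le q(\hat x_N)-q(x).$$
These two estimates prove the claim.

**(2)** Continuity follows from uniqueness and compactness, so $Z$ is compact. For $x$ near $Z$, all minimizers lie in a small ball around $0$ on which $J_N(x,\cdot)$ is strongly convex. This gives uniqueness, smoothness by the implicit function theorem, and $\|\mathbf u^\star\|\asymp\|\nabla_{\mathbf u}J_N(x,0)\|$. The $k$th block of this gradient is $(\nu-k)\nabla_Xq$, so $\|\mathbf u^\star\|\asymp\|\nabla_Xq\|$.

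The envelope theorem gives the formula for $\nabla V_N$, and hence $\|\nabla_XV_N\|\le C\|\mathbf u^\star\|$. By (1),
$$|V_N(f(x,\kappa_0))-V_N(x)|\le C\|\kappa_0\|\,\|\mathbf u^\star\|.$$
Part 1 now yields $\|\mathbf u^\star\|\le C\|\kappa_0\|$.

**(3)** Let $x\in Z$. Evaluating $\|\kappa_0\|\asymp\|\nabla_Xq\|$ at $f(x,tv)$ and letting $t\to0$ gives $\|K_0v\|\asymp\|H_qv\|$. Thus $K_0$ is invertible.

For $x'$ near $x$, let $\widetilde V(x')$ be the local minimum of $J_{N-1}(x',\cdot)$ near $0$, with $\widetilde V=\rho q$ if $N=1$. It is smooth, and $\nabla\widetilde V(x)=\nu\nabla q(x)$ by the envelope theorem. The input $\kappa_0(x')$ is a critical point of
$$u\mapsto\tfrac12u^\top Ru+\widetilde V(f(x',u)).$$
The gradient of this function at $u=0$ is $\nabla_X\widetilde V(x')$. Its Hessian at $(x,0)$ is a Schur complement of $\mathcal J$, namely $\Sigma^{-1}$. Differentiating the critical point equation along the $X_j$, and using (1), gives
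$$\Sigma^{-1}K_0=-H_{\widetilde V},\qquad \Sigma^{-1}=R+\operatorname{sym}H_{\widetilde V}.\tag{3}$$
Finally, $\operatorname{skew}H_{\widetilde V}=\nu\operatorname{skew}H_q$ at $x$.

**(4)** The origin minimizes $\widetilde V$, so $H_{\widetilde V}(0)$ is symmetric and positive semidefinite. It is invertible by (3). Hence $F_0(0)=(R+H_{\widetilde V}(0))^{-1}R$ has its eigenvalues in $(0,1)$. ∎

The next lemma is Laplace's method with parameters. See Homburger et al. (2025) for low-temperature expansions of the MPPI mean.

**Lemma 2 (Low temperature).** *Suppose Assumptions 1–3 hold, and let $\lambda\to0$. Then $\kappa_\lambda\to\kappa_0$ uniformly on $\Omega_c$. On a neighborhood of $Z$, the convergence holds in every $C^k$, and uniformly*
$$\lambda^{mN/2}e^{\Gamma_\lambda}\to2h,\qquad \lambda^{mN/2-1}S_\lambda\to h\Sigma,$$
*for a continuous function $h>0$.*

*Proof.* Fix $\delta>0$. By compactness and uniqueness, there is $\gamma>0$ with $J_N-V_N\ge\gamma$ whenever $\|\mathbf u-\mathbf u^\star\|\ge\delta$. By full support, $P(J_N-V_N\le\gamma/2)$ is bounded below uniformly in $x$. The posterior mass at distance at least $\delta$ is therefore $O(e^{-\gamma/(2\lambda)})$. This proves the first claim.

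Near $Z$, multiply the integrands by $e^{V_N/\lambda}$ and insert a smooth cutoff in $\mathbf u-\mathbf u^\star(x)$. The discarded parts are exponentially small, together with their $x$-derivatives. In the remaining parts substitute $\mathbf u=\mathbf u^\star+\sqrt\lambda\,v$. Then
$$\frac{J_N-V_N}{\lambda}=\int_0^1(1-t)\,v^\top\nabla_{\mathbf u}^2J_N(x,\mathbf u^\star+t\sqrt\lambda v)\,v\,dt .$$
This is at least $\alpha\|v\|^2$, has $x$-derivatives of order $\|v\|^2$, and converges to $\frac12v^\top\mathcal Jv$ with all its $x$-derivatives.

Dominated convergence gives $\kappa_\lambda-\kappa_0=o(\sqrt\lambda)$ in $C^k$. It also gives the two limits, with
$$h=\frac{(\det\mathcal J)^{1/2}}{2(4\pi)^{mN/2}\,p(\mathbf u^\star)},$$
where $p$ is the density of $P$. ∎

**Lemma 3 (Sampling error).** *Fix $\lambda>0$ and $P$, and let $\zeta=\kappa_{M,\lambda}(x)-\kappa_\lambda(x)$. Uniformly for $x$ in a compact set,*
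$$\mathbb P(\|\zeta\|>r)\le Ce^{-\alpha Mr^2},\qquad \mathbb E\zeta=O(M^{-1}),\qquad \mathbb E\zeta\zeta^\top=S_\lambda/M+O(M^{-3/2}).$$

*Proof.* We have $\zeta=\bar Y/\bar w$, where $\bar Y$ and $\bar w$ are the sample means of $w(u_0-\kappa_\lambda)$ and $w$. The first variable is bounded and centered, with covariance $S_\lambda$. The second has mean one and lies between two positive constants. Hoeffding's inequality gives the tail bound. The difference $\zeta-\bar Y=\bar Y(1-\bar w)/\bar w$ has $L^2$ norm $O(1/M)$, which gives the moments. ∎

Now let $\lambda\ge0$, and work near a compact set of rest points at which $K=K_\lambda$ is invertible. Put
$$\xi=\xi_\lambda:=K^{-1}\kappa_\lambda .$$
Then $\|\xi\|$ is comparable to the distance from the manifold of rest points, and $D_X\xi=I+O(\|\xi\|)$. Call a function $\varphi$ *adapted* if it is locally bounded on $\mathbb R^n$, is smooth on this neighborhood, and has $\nabla_X\varphi=0$ at the rest points in it.

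For a matrix $H$, define
$$\mathcal L(H)=\operatorname{sym}\big(K^\top H+\tfrac12K^\top HK\big).$$
For symmetric $A$ and $F=I+K$, this reads $\mathcal L(A)=\frac12(F^\top AF-A)$.

**Lemma 4 (One step).** *Let $\varphi$ be adapted, let $\lambda>0$, and put $x^+=f(x,\kappa_\lambda+\zeta)$. Near the rest points,*
$$\mathbb E\varphi(x^+)-\varphi(x)=\xi^\top\mathcal L(H_\varphi)\xi+O(\|\xi\|^3)+\frac{\operatorname{tr}(H_\varphi S_\lambda)}{2M}+O_\lambda\Big(\frac{\|\xi\|}M+M^{-3/2}\Big),\tag{4}$$
$$|\varphi(x^+)-\varphi(f(x,\kappa_\lambda))|\le C\big(\|\xi\|\|\zeta\|+\|\zeta\|^2\big).\tag{5}$$
*Without sampling error, (4) holds for $\lambda\ge0$ with the terms containing $M$ deleted. The constant in $O(\|\xi\|^3)$ is uniform over smoothly convergent families of $\kappa_\lambda$ and $\varphi$.*

*Proof.* The function $\nabla_X\varphi-H_\varphi\xi$ vanishes on the rest manifold, and so do its derivatives in the transversal directions $X_j$. Hence
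$$\nabla_X\varphi=H_\varphi\xi+O(\|\xi\|^2).\tag{6}$$
Since $\varphi$ is locally bounded, (1) holds for all $u\in\mathbb U$. Insert $u=K\xi+\zeta$ and use (6) and Lemma 3 to obtain (4).

For small $u$, the $u$-gradient of $\varphi(f(x,u))$ is $O(\|\xi\|+\|u\|)$. This gives (5) for small $\zeta$, and boundedness gives it otherwise. ∎

**Lemma 5 (Area and entropy production).** *Suppose $S,\Theta\succeq0$ and $\Theta=F\Theta F^\top+S$. Let $\eta\sim\mathcal N(0,\Theta)$, and let $\eta'$ be $F\eta$ plus an independent $\mathcal N(0,S)$ vector. Put $\Lambda=\Theta F^\top-F\Theta$. For every smooth $\varphi$,*
$$\operatorname{tr}(\mathcal L(H_\varphi)\Theta)+\tfrac12\operatorname{tr}(H_\varphi S)=\mathbb E\big[\eta'^\top(\operatorname{skew}H_\varphi)\eta\big]=\tfrac12\sum_{i<j}\Lambda_{ij}[X_i,X_j]\varphi .\tag{7}$$
*Suppose also that $x\in Z$, $F=F_0(x)$, $S=\Sigma(x)$, and $H_q(x)$ is not symmetric. Then (7) is strictly negative for $\varphi=q$ and for $\varphi=V_N$.*

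*Proof.* With $u=\eta'-\eta$ and $H=H_\varphi$, the left side of (7) equals $\mathbb E[u^\top H\eta+\frac12u^\top Hu]$. The symmetric part of $H$ contributes $\frac12\mathbb E[\eta'^\top H\eta'-\eta^\top H\eta]$. This is zero because $\eta$ and $\eta'$ have the same law. The skew part gives the middle expression, and $\mathbb E\eta\eta'^\top=\Theta F^\top$ gives the last.

In the second situation, $(\eta,\eta')$ has a positive Gaussian density $\varpi$. For some quadratic function $k$,
$$\log\frac{\varpi(\eta,\eta')}{\varpi(\eta',\eta)}=k(\eta)-k(\eta')+2\,\eta'^\top\operatorname{skew}(\Sigma^{-1}F)\,\eta .$$
By Lemma 1, $\operatorname{skew}(\Sigma^{-1}F)=-\nu\operatorname{skew}H_q\ne0$. The two densities therefore differ, and their Kullback–Leibler divergence is positive. That divergence is
$$-2\nu\,\mathbb E\big[\eta'^\top(\operatorname{skew}H_q)\eta\big].$$
This proves the claim for $q$. The claim for $V_N$ follows from $\nabla V_N=(\nu+1)\nabla q$ on $Z$. ∎

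### Proof of Proposition 1

Work in a thin compact neighborhood $\mathcal T$ of the curve $z([0,\bar s])$, on which $F_\lambda$ is Schur.

**(1) Contraction of $\xi$.** We have $\xi(x^+)=F_\lambda\xi+O(\|\xi\|^2+\|\zeta\|)$. Let $|v|_x^2=v^\top G(x)v$, where $G-F_\lambda^\top GF_\lambda=I$. The matrix $G$ is smooth, and $\|x^+-x\|=O(\|\xi\|+\|\zeta\|)$. Hence, for thin $\mathcal T$ and small $\zeta$, there is $\vartheta<1$ with
$$|\xi(x^+)|_{x^+}\le\vartheta\,|\xi(x)|_x+C\|\zeta\|.\tag{8}$$

**(2) Corrected coordinates.** For each coordinate function $x^i$, the function $\varphi^i=x^i-\xi^\top\nabla_Xx^i$ is adapted. Since $F_\lambda$ is Schur, the Lyapunov equation $\mathcal L(A_i)=-\mathcal L(H_{\varphi^i})$ has a smooth symmetric solution. Set
$$\pi^i=\varphi^i+\tfrac12\xi^\top A_i\xi .$$
Then $\pi^i$ is adapted, $\pi(x)=x+O(\|\xi\|)$, and $\mathcal L(H_{\pi^i})=O(\|\xi\|)$. At rest points, $d\pi=\operatorname{pr}$.

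Let $\tilde b^i=\frac12\operatorname{tr}(H_{\pi^i}S_\lambda)$. By (7), $\tilde b=b_\lambda$ at rest points. By (4),
$$\mathbb E\pi(x^+)-\pi(x)=\tilde b(x)/M+O\big(\|\xi\|^3+\|\xi\|/M+M^{-3/2}\big).\tag{9}$$

**(3) Passage to the limit.** Fix a small $\delta>0$, and choose $t_0$ with $\|x_t^\infty-z_0\|\le\delta$ for all $t\ge t_0$. For $t\le t_0$, Lemma 3 and continuity give $x_t-x_t^\infty\to0$ in probability.

After $t_0$, stop the process when it leaves $\mathcal T$ or when a sampling error exceeds $M^{-2/5}$. By Lemma 3, the second event has vanishing probability within $\bar sM$ steps. Up to the stopping time, and on the event $\|x_{t_0}-z_0\|\le2\delta$, (8) gives
$$\|\xi(x_t)\|\le C\delta\vartheta^{t-t_0}+CM^{-2/5}.$$
The remainders in (9) therefore sum to $O(\delta^3)+o(1)$. By (5), the martingale part of $\pi(x_t)$ has variance at most $C\,\mathbb E\sum_t(\|\xi(x_t)\|^2/M+M^{-2})$, which tends to zero. Doob's inequality now gives, uniformly up to the stopping time,
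$$x_t=z_0+\frac1M\sum_{k=t_0}^{t-1}\tilde b(x_k)+O(\delta)+o_{\mathbb P}(1).$$
By Gronwall's inequality, $\|x_t-z(t/M)\|\le C\delta+o_{\mathbb P}(1)$. For small $\delta$, this also shows that an exit from $\mathcal T$ has vanishing probability. Let $\delta\to0$. ∎

### Proof of Proposition 2

We first construct a correction of $V_N$ that decreases in expectation even at rest points. We then turn this decrease into a probability bound.

We may assume $a<c_0$. Fix $c_0<c_1<c_2<c$, and put
$$\varepsilon=\min\{a,c_1-c_0\}/10,\qquad \mathcal G=\{a/2\le V_N\le c_1\},\qquad \mathcal N_\delta=\{x\in\Omega_c:\|\kappa_0(x)\|\le\delta\}.$$
The compact sets $\mathcal N_\delta$ shrink to $Z$ as $\delta\to0$. Write $H_V=H_{V_N}$.

**(1) A quadratic correction.** Take $\lambda=0$. We claim that there is a smooth symmetric matrix field $A$ with
$$\mathcal L(H_V+A)\prec0\ \text{ on }Z,\qquad \operatorname{tr}\big((H_V+A)\Sigma\big)<0\ \text{ on }Z\cap\{V_N\ge a/2\}.\tag{10}$$

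By Lemma 1(2), $V_N$ is adapted. Comparing Lemma 1(1) with the noise-free form of (4) at $f(x,tv)$, as $t\to0$, shows that $\mathcal L(H_V)\prec0$ on $Z$.

Fix $x\in Z\setminus\{0\}$. There $\nabla q\ne0$ and $\nabla_Xq=0$, so $H_q$ is not symmetric by Assumption 4. Suppose that no symmetric $A$ satisfies both inequalities of (10) at $x$. Separate their joint range, an affine space, from the open cone of negative definite matrices and negative numbers. This gives $\Theta\succeq0$ and $\tau\ge0$, not both zero, with
$$\operatorname{tr}\big(\mathcal L(H_V+A)\Theta\big)+\tfrac\tau2\operatorname{tr}\big((H_V+A)\Sigma\big)\ge0\qquad\text{for all symmetric }A.\tag{11}$$
The part linear in $A$ must vanish, so $\Theta=F_0\Theta F_0^\top+\tau\Sigma$.

If $\tau=0$, then (11) with $A=0$ contradicts $\mathcal L(H_V)\prec0$. If $\tau>0$, rescale to $\tau=1$. Then (11) with $A=0$ contradicts Lemma 5.

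A suitable $A$ thus exists at each point of $Z\setminus\{0\}$. Near the origin take $A=0$. The conditions in (10) are open in $x$ and convex in $A$, so a partition of unity proves the claim.

**(2) A function defined everywhere.** For small $\lambda\ge0$, define near $Z$
$$E_\lambda=-\xi_\lambda^\top\nabla_XV_N+\xi_\lambda^\top H_V\xi_\lambda+\tfrac12\xi_\lambda^\top A\xi_\lambda .$$
Since $D_X\xi_\lambda=I$ at the zeros of $\kappa_\lambda$, the function $V_N+E_\lambda$ is adapted at temperature $\lambda$. By Lemma 2, $E_\lambda\to E_0$ in every $C^k$. By (6), $E_0=\frac12\xi_0^\top A\xi_0+O(\|\xi_0\|^3)$. Hence $H_{V_N+E_0}=H_V+A$ on $Z$.

Choose two smooth cutoffs with values in $[0,1]$:

- $\psi$ equals $1$ on $\Omega_{c_2}$ and is supported in $\{V_N<c\}$;
- $\chi$ equals $1$ near $0$, vanishes on $[\delta_2,\infty)$, and satisfies $|r\chi'(r)|\le\omega$.

Such a $\chi$ exists for all $\delta_2,\omega>0$, because it may vary slowly in $\log r$. Set
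$$W_\lambda=V_N+\psi\,\chi(\|\kappa_0\|)\,E_\lambda .$$

We choose the parameters so that
$$W_0(x^+)<W_0(x)\quad\text{for }x\in\Omega_{c_1}\setminus Z,\ \text{ where }x^+=f(x,\kappa_0(x)).\tag{12}$$
Here $x^+\in\Omega_{c_1}$, so $\psi=1$ at both points. Let $\Delta$ denote the increment from $x$ to $x^+$, and let $\chi,\chi^+$ be the two values of the cutoff. On $\mathcal N_{\delta_1}$, for small $\delta_1$,
$$\Delta W_0=(1-\chi)\Delta V_N+\chi\,\Delta(V_N+E_0)+(\chi^+-\chi)E_0(x^+).$$
By (4) and (10), the first two terms total at most $-\alpha\|\kappa_0(x)\|^2$. Put $r=\|\kappa_0(x^+)\|/\|\kappa_0(x)\|$, which is bounded. The last term is at most
$$C\omega\,r^2|\log r|\,\|\kappa_0(x)\|^2\le C\omega\|\kappa_0(x)\|^2 .$$
A small $\omega$ therefore gives (12) on $\mathcal N_{\delta_1}$.

Outside $\mathcal N_{\delta_1}$ we have $\Delta V_N\le-\alpha\delta_1^2$, while $|W_0-V_N|\le C\delta_2^2$ everywhere. A small $\delta_2$ completes the proof of (12). It also ensures $|W_\lambda-V_N|\le\varepsilon$ for small $\lambda$.

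**(3) Expected decrease.** Now let $\Delta W_\lambda$ be the increment under finite-sample MPPI. Near $Z\cap\Omega_{c_1}$ we have $W_\lambda=V_N+E_\lambda$. By (4), (10) and Lemma 2, there are $\delta_3,\alpha_1>0$, independent of small $\lambda$, such that on $\mathcal G\cap\mathcal N_{\delta_3}$,
$$\mathbb E\Delta W_\lambda\le-2\alpha_1\big(\|\xi_\lambda\|^2+1/T_*\big)+O_\lambda\big(\|\xi_\lambda\|/M+M^{-3/2}\big).$$
For fixed $\lambda$ and large $M$, half of the first term absorbs the remainder.

On the rest of $\mathcal G$, (12) holds with a uniform margin, by compactness. The functions $W_\lambda$ are locally Lipschitz, and $W_\lambda\to W_0$ and $\kappa_\lambda\to\kappa_0$ uniformly. By Lemma 3, half of the margin persists in expectation for small $\lambda$ and large $M$.

Let $\beta=\|\xi_\lambda\|$ on $\mathcal N_{\delta_3}$ and $\beta=1$ elsewhere. After decreasing $\alpha_1$, still independently of $\lambda$,
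$$\mathbb E\Delta W_\lambda\le-\alpha_1\big(\beta^2+1/T_*\big)\quad\text{on }\mathcal G.\tag{13}$$

**(4) An exponential bound.** From here on, constants other than $\alpha_1$ may depend on $\lambda$. Put
$$Y=\sqrt M\|\zeta\|,\qquad B=\sqrt M\beta,\qquad U=M(\Delta W_\lambda-\mathbb E\Delta W_\lambda).$$
By (5) near $Z$, and by Lipschitz continuity elsewhere, $|U|\le C(BY+Y^2+B+1)$. By Lemma 3, $\mathbb Ee^{\alpha Y^2}\le C$.

Apply $e^v\le1+v+v^2e^{|v|}$ to $v=\theta U$, and apply Young's inequality to $\theta BY$. For small $\theta>0$,
$$\mathbb Ee^{\theta U}\le1+C\theta^2(B^2+1)e^{C\theta^2B^2}\le e^{2C\theta^2(B^2+1)}.$$
The ratio $M/T_*$ is a positive constant. Combining the last bound with (13) therefore gives, for a small fixed $\theta$,
$$\mathbb E\exp\Big(\theta M\Big[\Delta W_\lambda+\frac{\alpha_1}{2T_*}\Big]\Big)\le1\quad\text{on }\mathcal G.\tag{14}$$

**(5) Recurrence and residence.** Fix $s<t$. Iterate (14), apply Markov's inequality, and use $|W_\lambda-V_N|\le\varepsilon$. Outside an event of probability at most $e^{-\theta\varepsilon M}$,
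$$x_s,\dots,x_{t-1}\in\mathcal G\ \Longrightarrow\ V_N(x_t)\le V_N(x_s)+3\varepsilon-\frac{\alpha_1(t-s)}{2T_*}.\tag{15}$$
For small $\lambda$, Lemmas 1–3 also show that, outside an event of probability at most $Ce^{-\alpha M}$,
$$x_s\in\Omega_{c_1}\ \Longrightarrow\ V_N(x_{s+1})\le V_N(x_s)+\varepsilon.\tag{16}$$
For small $\mu$ and large $M$, a union bound gives (15) and (16) for all $s<t\le e^{\mu M}$, with probability at least $1-e^{-\mu M}$.

Work on this event. During an initial stay in $\mathcal G$, (15) gives $V_N\le c_0+3\varepsilon<c_1$, including at the exit time. Since $V_N\ge0$, this stay ends within $2cT_*/\alpha_1$ steps, in $\{V_N<a/2\}$.

By (16), each later stay in $\mathcal G$ begins with $V_N\le a/2+\varepsilon$. By (15), $V_N\le a/2+4\varepsilon<a$ throughout that stay and at its exit time. The proposition follows with $C_1=2c/\alpha_1$. ∎

### Proof of Proposition 3

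By Remark 1, Assumption 2 holds at a small level $c<c_0$. By Lemma 1, near the origin $Z$ is a manifold of dimension $n-m\ge1$ and $F_0$ is Schur.

**(1)** Choose $\bar x\in Z\setminus\{0\}$ near the origin. Choose $r>0$ so small that the closed ball $\bar B(\bar x,3r)$ lies in $\Omega_c\setminus\{0\}$, and that on this ball $F_\lambda$ is Schur and (8) holds uniformly for small $\lambda\ge0$. Lemma 2 makes this possible. Take $a$ below the minimum of $V_N$ on the ball.

With $\zeta=0$, (8) shows that a trajectory starting near $\bar x$ travels a total distance of at most $C\|\xi_\lambda(x_0)\|$ and converges to a stable rest point. For $x_0$ in a small ball $\mathcal B$ around $\bar x$ and small $\lambda\ge0$, it therefore remains in $B(\bar x,r)$.

**(2)** By (2) and Lemma 2, $\|b_\lambda\|\le C\lambda^{1-mN/2}$ at the rest points in $\bar B(\bar x,3r)$. For a small $C_2$ independent of $\lambda$, the curve $z(s)$ thus moves less than $r$ for $s\le C_2\lambda^{mN/2-1}$. By Proposition 1, $x_t\in B(\bar x,3r)$ for all $t\le C_2T_*$, with probability tending to one.

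**(3)** It suffices to find a stable rest point with $b_\lambda=0$ that lies near the origin but is bounded away from it, uniformly in $\lambda$. Proposition 1 then applies with constant $z(s)$, after decreasing $a$.

Near the origin, complete the $X_i$ to a frame of $\operatorname{span}\{X_i,[X_i,X_j]\}$ with brackets $Y_1,\dots,Y_k$, where $m+k<n$. If $k=0$, then $b_\lambda\equiv0$, and part 1 provides the point.

Otherwise, let $\gamma=(Y_lq)_{l\le k}$. Since $\nabla^2q(0)\succ0$, the map $(\nabla_Xq,\gamma)$ is a submersion at $0$. By Lemma 1(2), $d\kappa_0(0)$ and $d(\nabla_Xq)(0)$ have the same kernel, so $(\kappa_0,\gamma)$ is also a submersion. Complete it to a chart $(\kappa_0,\gamma,e)$, with $e$ linear and $\mathbb R^{n-m-k}$-valued. By Lemma 2, $(\kappa_\lambda,\gamma,e)$ is a chart on a fixed neighborhood for small $\lambda$.

Fix a small $e_0\ne0$ and a small $\delta>0$. Consider the disc of stable rest points
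$$\mathcal D_\lambda=\{\kappa_\lambda=0,\ \|\gamma\|\le\delta,\ e=e_0\},$$
parametrized by $\gamma$. Define $v_\lambda:\mathcal D_\lambda\to\mathbb R^k$ by
$$\tfrac12\lambda^{mN/2-1}\sum_{i<j}(\Lambda_\lambda)_{ij}[X_i,X_j]=\sum_l(v_\lambda)_lY_l\quad\text{modulo }\operatorname{span}\{X_i\}.$$
By Lemma 2, $v_\lambda$ converges uniformly in $\gamma$ to the map $v_0$ obtained from $F_0$ and the covariance $h\Sigma$.

On $\mathcal D_0$ we have $\nabla_Xq=0$, and $H_q$ is not symmetric where $\gamma\ne0$. Lemma 5 therefore gives $v_0^\top\gamma<0$ on the boundary of the disc. The same inequality holds for $v_\lambda$ when $\lambda$ is small. By Brouwer's theorem, $v_\lambda$ has a zero in $\mathcal D_\lambda$, and $b_\lambda=0$ there. ∎

### Proof of Proposition 4

The prior is symmetric, so every point $(0,0,z)$ is a rest point. Also $\mathbf u^\star(0)=0$. Up to terms independent of $u$,
$$J_1=\tfrac12\|u\|^2+u^\top Hy+O(\|y\|^2),\qquad H=Q+\frac z2\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

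**(1) Gain and noise.** Let $g_i$ and $s_i$ be the variances of $u_i$ under the densities on $\mathbb U$ proportional to $e^{-\|u\|^2/2}$ and $e^{-\|u\|^2}$, respectively. Put $G=\operatorname{diag}(g_1,g_2)$, so that $G\preceq I$. On the $z$-axis,
$$K=-GH,\qquad S=e^{\Gamma}\operatorname{diag}(s_1,s_2),$$
where $\Gamma=\log\mathbb E_P[w^2]$ does not depend on $z$.

**(2) Stability.** Since $\frac14I\preceq Q\preceq\frac34I$, for $|z|\le\frac12$ we have $\|Hv\|\le\frac{\sqrt3+1}2(v^\top Qv)^{1/2}$. Hence
$$F^\top G^{-1}F-G^{-1}=-2Q+H^\top GH\prec0,$$
and these rest points are stable.

**(3) The slow equation.** By (2), $\Lambda-F\Lambda F^\top=SK^\top-KS$. In dimension two, $F\Lambda F^\top=(\det F)\Lambda$. Therefore
$$\dot z=\tfrac12\Lambda_{12}=-\frac{e^{\Gamma}(g_1s_2+g_2s_1)}{4(1-\det F)}\,(z-z_*),\qquad z_*=\frac12\,\frac{s_2/g_2-s_1/g_1}{s_2/g_2+s_1/g_1}.$$
Since $|z_*|<\frac12$, the solution from $0$ remains among the stable rest points and converges to $z_*$. Proposition 1 gives the double limit. As $L\to\infty$, we have $s_1/g_1\to\frac12$ and $s_2/g_2\to1$, so $z_*\to\frac16$. ∎
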